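\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newtheorem{Theorem}{\sc Theorem}
\newtheorem{Proposition}[Theorem]{\sc Proposition}
\newtheorem{Lemma}[Theorem]{\sc Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\wK}{\widetilde{K}}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\fb}{\boldsymbol{f}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\Proof}{\noindent{\it Proof.}\ }
\newcommand{\QED}{\hfill$\Box$\medskip}
\newcommand{\step}[2]{\medskip\noindent{\rm #1)} {\it #2}}

\begin{document}

\title{\bf A Sharp Convergence Condition for Penalized Optimal Control Problems Governed by Elliptic Quasivariational Inequalities}
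\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\small{\bf Abstract.}
We study an optimal control problem $\cQ$, without control constraints, for an elliptic quasivariational inequality with a strongly monotone operator, together with its penalized versions $\cQ_n$. Sofonea and Tarzia proved the subsequential convergence of the optimal pairs under a Lipschitz and smallness condition which makes the state unique. We allow an additional dependence on the state, through a compact operator, with a concave modulus of continuity $\omega$ which need be neither linear nor small. Under growth and compactness assumptions, and for continuously convergent costs, we prove that convergence persists if $\omega$ satisfies an explicit condition involving the best constants in an Ehrling inequality. After one scalar variable is added to the spaces, this condition is also necessary for convergence to hold for all data. For distributed $L^2$ controls and boundary nonlinearities it suffices that $\liminf_{r\to0}\omega(r)/r^{1/3}=0$. We also estimate the error in the optimal values, for H\"older moduli and Lipschitz costs. Two examples follow. The first is a contact problem with normal compliance, in which the coefficient of friction is arbitrary. The second is a one-dimensional problem, which shows that the exponent $1/3$ and the corresponding rate are optimal.}

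\section{Introduction}\label{s1}

Unilateral constraints in Mechanics and Heat Transfer are often approximated by a stiff response. A rigid obstacle is replaced by a hard layer, or a prescribed temperature by a large heat transfer coefficient. When the process is controlled, one needs to know whether the optimal controls of the approximate model approach an optimal control of the original one. This question is delicate for models with large friction or nonmonotone boundary laws, since one load may then produce several equilibria.

We work in the following framework. Let $X$ and $Y$ be real Hilbert spaces, $K\subset X$, $A:X\to X$, $j:X\times X\to\R$ and $\pi:X\to Y$. To a control $f\in Y$ corresponds the following state problem.

\medskip\noindent{\bf Problem $\cP$.} {\it Find $u\in K$ such that}
\begin{equation}\label{P}
(Au,v-u)_X+j(u,v)-j(u,u)\ge(f,\pi v-\pi u)_Y\qquad\forall\,v\in K.
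\end{equation}

Let $\cV_{ad}$ be the set of pairs $(u,f)\in K\times Y$ which satisfy (\ref{P}), and let $\cL:X\times Y\to\R$ be a cost functional.

\medskip\noindent{\bf Problem $\cQ$.} {\it Find a pair $(u^*,f^*)$ which minimizes $\cL$ on $\cV_{ad}$.}

\medskip
The penalized problems involve a set $\wK\supset K$, an operator $G:X\to X$, parameters $\lambda_n\to0$ and cost functionals $\cL_n$.

\medskip\noindent{\bf Problem $\cP_n$.} {\it Find $u\in\wK$ such that}
\begin{equation}\label{Pn}
\Big(Au+\frac1{\lambda_n}Gu,v-u\Big)_X+j(u,v)-j(u,u)\ge(f,\pi v-\pi u)_Y\qquad\forall\,v\in\wK.
\end{equation}

Let $\cV^n_{ad}$ be the set of pairs $(u,f)\in\wK\times Y$ which satisfy (\ref{Pn}).

\medskip\noindent{\bf Problem $\cQ_n$.} {\it Find a pair $(u_n^*,f_n^*)$ which minimizes $\cL_n$ on $\cV^n_{ad}$.}

\medskip
The closest earlier work is that of Sofonea and Tarzia \cite{ST}. Their Theorem 6 states that, along a subsequence, $u_n^*\to u^*$ and $f_n^*\wto f^*$, where $(u^*,f^*)$ solves $\cQ$. They assume that $A$ is strongly monotone with constant $m$ and that
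\begin{equation}\label{old}
j(\eta_1,v_2)-j(\eta_1,v_1)+j(\eta_2,v_1)-j(\eta_2,v_2)\le\alpha\|\eta_1-\eta_2\|_X\|v_1-v_2\|_X
\end{equation}
with $\alpha<m$. In their contact model this requires a Lipschitz normal compliance function and a small coefficient of friction.

The limit state is also unique in the convergence results for optimal pairs in \cite{GT,SBT,XS}, and in the convergence criterion and penalty method of \cite{BOST,GOST}. For inequalities with several states, the existence of optimal pairs, approximation results and optimality conditions can be found in \cite{PK}. Penalization and control of obstacle-type quasivariational inequalities, in which the constraint itself depends on the state, are treated in \cite{AHR,AHRW}. For equations with several states, a classical device is to relax the state equation so that every admissible pair stays admissible in the approximate problem; see \cite{Li} and the recent paper \cite{Ve}. Problem $\cQ_n$ contains no such relaxation. In fact, without (\ref{old}), a solution of $\cP$ may stay at a positive distance from all the solutions of $\cP_n$ with the same control.

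In this paper we add to the right-hand side of (\ref{old}) the term
\[
\omega(\|\gamma\eta_1-\gamma\eta_2\|_Z)\,\|\gamma v_1-\gamma v_2\|_Z,
\]
where $\gamma:X\to Z$ is a compact linear operator, typically a trace, and $\omega$ is a concave modulus of continuity. Let $E(\tau)$ be the least constant for which $\|\gamma v\|_Z\le\tau\|v\|_X+E(\tau)\|\pi v\|_Y$ on $X$. The convergence of the optimal pairs turns out to be decided by the condition
\begin{equation}\label{star}
\liminf_{r\to0^+}\ \omega(r)\,E\Big(c\sqrt{r/\omega(r)}\Big)=0\qquad\forall\,c>0.
\end{equation}
This condition is unchanged when $\omega$ is multiplied by a positive constant, so it imposes no smallness on the new term.

We have three aims. The first is to prove that (\ref{star}) is sufficient, under the growth, compactness and cost assumptions of Section \ref{s2}. This is Theorem \ref{main}, which contains \cite[Theorem 6]{ST} as the case $\gamma=0$. The second is to prove that (\ref{star}) is necessary in the following sense: for every triple $(\pi,\gamma,\omega)$ which violates it, there are data on $X\times\R$ for which the optimal pairs do not converge to a solution of $\cQ$. This is Theorem \ref{nec}. It concerns the whole class of data, and makes no claim about an individual problem. The third aim is to apply these results to boundary value problems. For the contact model of \cite{ST} we obtain convergence for every coefficient of friction and every nondecreasing normal compliance function which is globally H\"older continuous with exponent greater than $1/3$.

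Our main step is to correct the control by a feedback of small norm, which keeps one penalized state near a prescribed limit state. The feedback is the subdifferential of a norm, as in sliding mode control \cite{BCGMR}. A norm term is also combined with a fixed point argument in the study of approximate controllability in \cite{FPZ}. The passage from admissible pairs to optimal pairs follows the usual scheme of $\Gamma$-convergence \cite{BD}. To our knowledge, condition (\ref{star}), its necessity and the exponent $1/3$ have not appeared in this context before.

Section \ref{s2} lists the assumptions. Section \ref{s3} deals with the convergence of admissible pairs, and Section \ref{s4} with that of optimal pairs, including an error estimate. The converse is proved in Section \ref{s5}. Section \ref{s6} is devoted to the contact problem, and Section \ref{s7} to a one-dimensional problem for which the threshold and the rate are found exactly.

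\section{Assumptions and preliminaries}\label{s2}

Throughout, $X$, $Y$ and $Z$ are real Hilbert spaces. We write $\to$ for strong convergence, $\wto$ for weak convergence and $t^+=\max\{t,0\}$. The letter $C$ stands for positive constants independent of $n$. The data of the state problems are subject to the following conditions.
\begin{align}
&K\subset\wK\ \text{are nonempty closed convex subsets of }X.\label{K}\\[1mm]
&\left\{\begin{array}{l}
A\ \text{is continuous and there is }m>0\text{ such that}\\
(Au-Av,u-v)_X\ge m\|u-v\|_X^2\quad\forall\,u,v\in X.
\end{array}\right.\label{A}\\[1mm]
&\left\{\begin{array}{l}
\lambda_n>0,\ \lambda_n\to0,\ G\ \text{is monotone and continuous, and}\\
\text{(a) }(Gu,v-u)_X\le0\quad\forall\,u\in\wK,\ v\in K;\\
\text{(b) if }u\in\wK\text{ and }(Gu,v-u)_X=0\text{ for all }v\in K,\text{ then }u\in K.
\end{array}\right.\label{G}\\[1mm]
&\pi:X\to Y\text{ and }\gamma:X\to Z\text{ are linear and compact.}\label{pi}\\[1mm]
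&\left\{\begin{array}{l}
\omega:\R_+\to\R_+\text{ is continuous, concave and nondecreasing,}\\
\omega(0)=0\text{ and }\omega(r)>0\text{ for }r>0.
\end{array}\right.\label{om}
\end{align}
\begin{equation}\label{j}
\left\{\begin{array}{l}
\text{(a) }j(\eta,\cdot)\text{ is convex and, for some }\beta\ge0,\\
\qquad j(\eta,v_1)-j(\eta,v_2)\le\beta(1+\|\eta\|_X)\|v_1-v_2\|_X.\\[1mm]
\text{(b) For some }\alpha\in[0,m),\\
\qquad j(\eta_1,v_2)-j(\eta_1,v_1)+j(\eta_2,v_1)-j(\eta_2,v_2)\\
\qquad\le\alpha\|\eta_1-\eta_2\|_X\|v_1-v_2\|_X+\omega(\|\gamma\eta_1-\gamma\eta_2\|_Z)\|\gamma v_1-\gamma v_2\|_Z.\\[1mm]
\text{(c) If }\eta_k\wto\eta\text{ and }u_k\wto u\text{ in }X,\text{ then}\\
\qquad\limsup\,\big(j(\eta_k,v)-j(\eta_k,u_k)\big)\le j(\eta,v)-j(\eta,u).\\[1mm]
\text{(d) For some }u_0\in K,\ \beta_0\ge0\text{ and }m_0\in[0,m),\\
\qquad j(\eta,u_0)-j(\eta,v)\le(\beta_0+m_0\|\eta\|_X)\|v-u_0\|_X.
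\end{array}\right.
\end{equation}
In (\ref{j}) the elements $\eta,\eta_i,v,v_i$ range over $X$. Condition (d) serves only to bound the states. It holds with $\beta_0=m_0=0$ if $j\ge0$ and $j(\cdot,u_0)=0$, as is usual for friction. Note that (\ref{om}) makes $\omega(r)/r$ nonincreasing.

The cost functionals have the form
\begin{equation}\label{L}
\left\{\begin{array}{l}
\cL(u,f)=g(u)+h(f),\qquad\cL_n(u,f)=g_n(u)+h_n(f),\\
g,g_n:X\to\R_+\text{ are continuous,}\\
h,h_n:Y\to\R\text{ are sequentially weakly lower semicontinuous}\\
\quad\text{and tend to }\infty\text{ as }\|f\|_Y\to\infty,
\end{array}\right.
\end{equation}
and they converge in the following sense:
\begin{equation}\label{Lc}
\left\{\begin{array}{l}
\text{(a) }u_n\to u\text{ in }X\ \Longrightarrow\ g_n(u_n)\to g(u).\\
\text{(b) }f_n\wto f\text{ in }Y\ \Longrightarrow\ \liminf h_n(f_n)\ge h(f).\\
\text{(c) }\|f_n\|_Y\to\infty\ \Longrightarrow\ h_n(f_n)\to\infty.\\
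\text{(d) }f_n\to f\text{ in }Y\ \Longrightarrow\ h_n(f_n)\to h(f);\\
\qquad\text{if }\gamma=0,\text{ this is required only for constant sequences.}
\end{array}\right.
\end{equation}
These properties pass to subsequences, as one sees by filling in the missing terms.

The hypotheses of \cite[Theorem 6]{ST} imply (\ref{K})--(\ref{Lc}) with $\gamma=0$ and $\omega(r)=r$. When $\gamma\ne0$, condition (\ref{Lc})(d) is stronger than the pointwise convergence assumed there, but the two agree if the $h_n$ are convex. Indeed, $\sup_nh_n$ is then finite, convex and lower semicontinuous, hence continuous, so the $h_n$ are equi-Lipschitz near each point.

For $\tau,c,r>0$ we define, with $\inf\emptyset=\infty$,
\begin{align}
E(\tau)&=\inf\{\,b\ge0:\ \|\gamma v\|_Z\le\tau\|v\|_X+b\|\pi v\|_Y\ \ \forall\,v\in X\,\},\label{E}\\
\Lambda_c(r)&=\omega(r)\,E\Big(c\sqrt{r/\omega(r)}\Big).\nonumber
\end{align}
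The infimum is attained when it is finite. We shall use the condition
\begin{equation}\tag{$H_c$}
\liminf_{r\to0^+}\Lambda_c(r)=0.
\end{equation}
For given data it will be needed only for the value
\[
c_*=\frac{m-\alpha}{\sqrt{6m}}.
\]

\begin{Proposition}\label{cases}
Assume $(\ref{pi})$ and $(\ref{om})$. Then $(H_c)$ holds for all $c>0$ in each of the following cases.

{\rm a)} $\|\gamma v\|_Z\le C\|\pi v\|_Y$ for all $v\in X$.

{\rm b)} $\ker\pi\subset\ker\gamma$ and $\omega(r)=Lr$, with any $L>0$.

{\rm c)} For some $\kappa>0$ we have $E(\tau)\le C\tau^{-\kappa}$ for all $\tau>0$, and
\[
\liminf_{r\to0^+}\ \omega(r)\,r^{-\kappa/(\kappa+2)}=0.
\]
\end{Proposition}

\Proof In case a) the function $E$ is bounded. In case b) we have $\Lambda_c(r)=Lr\,E(c/\sqrt L)$, and $E$ is finite by Ehrling's classical argument. Namely, if $E(\tau)=\infty$, there are unit vectors $v_k$ with $\|\gamma v_k\|_Z>\tau+k\|\pi v_k\|_Y$. The weak limit $v$ of a subsequence then satisfies $\pi v=0$ and $\|\gamma v\|_Z\ge\tau$, which is excluded. In case c) we have
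\begin{equation}\label{pow}
\Lambda_c(r)\le Cc^{-\kappa}\big(\omega(r)\,r^{-\kappa/(\kappa+2)}\big)^{(\kappa+2)/2},
\end{equation}
and the conclusion follows.\QED

We also need the following classical consequence of the sum and surjectivity theorems for maximal monotone operators \cite[Chapter II]{Br}.

\begin{Theorem}\label{VI}
Let $D\subset X$ be nonempty, closed and convex, let $B:X\to X$ be continuous and strongly monotone, and let $\varphi:X\to\R$ be convex and continuous. Then there is exactly one $u\in D$ such that $(Bu,v-u)_X+\varphi(v)-\varphi(u)\ge0$ for all $v\in D$.
\end{Theorem}

\section{A convergence result for admissible pairs}\label{s3}

In this section we assume (\ref{K})--(\ref{j}). To treat all the problems together, we put $K_n=\wK$ and $A_n=A+\lambda_n^{-1}G$ for $n\in\N$, and we give the limit problem the index $\infty$. Thus $K_\infty=K$, $A_\infty=A$, $\cP_\infty=\cP$ and $\cV^\infty_{ad}=\cV_{ad}$. Every $A_n$ satisfies (\ref{A}) with the same $m$.

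Let $n\in\N\cup\{\infty\}$, $\eta\in X$ and $f\in Y$. By Theorem \ref{VI} there is a unique element $u=S_n(\eta,f)\in K_n$ such that
\begin{equation}\label{S}
(A_nu,v-u)_X+j(\eta,v)-j(\eta,u)\ge(f,\pi v-\pi u)_Y\qquad\forall\,v\in K_n.
\end{equation}
Clearly $(u,f)\in\cV^n_{ad}$ if and only if $u=S_n(u,f)$. Testing (\ref{S}) with $v\in K$ and using (\ref{A}) and (\ref{G})(a), we find that $u=S_n(\eta,f)$ satisfies
\begin{equation}\label{basic}
m\|u-v\|_X^2\le(Av,v-u)_X+j(\eta,v)-j(\eta,u)+(f,\pi u-\pi v)_Y\quad\forall\,v\in K.
\end{equation}

The first lemma is a variant of \cite[Theorem 4]{ST}, with the first argument of $j$ frozen.

\begin{Lemma}\label{stab}
Suppose that either $n_k=n\in\N\cup\{\infty\}$ for all $k$, or $n_k\in\N$ and $n_k\to n=\infty$. If $\eta_k\wto\eta$ in $X$ and $f_k\wto f$ in $Y$, then $S_{n_k}(\eta_k,f_k)\to S_n(\eta,f)$ in $X$.
\end{Lemma}

\Proof Put $u_k=S_{n_k}(\eta_k,f_k)$ and $u=S_n(\eta,f)$. We have
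\begin{equation}\label{s31}
m\|u_k-u\|_X^2\le(A_nu,u-u_k)_X+j(\eta_k,u)-j(\eta_k,u_k)+(f_k,\pi u_k-\pi u)_Y.
\end{equation}
This follows from (\ref{S}) and the strong monotonicity of $A_n$ in the first case, and from (\ref{basic}) in the second. By (\ref{s31}) and (\ref{j})(a), the sequence $\{u_k\}$ is bounded. Consider any subsequence along which $u_k\wto w$.

We claim that $w\in K_n$. In the first case this holds because $K_n$ is weakly closed. In the second case $w\in\wK$ and, for $v\in\wK$, the monotonicity of $A$ and $G$ gives
\[
\frac1{\lambda_{n_k}}(Gv,u_k-v)_X\le(Av,v-u_k)_X+j(\eta_k,v)-j(\eta_k,u_k)+(f_k,\pi u_k-\pi v)_Y.
\]
The right-hand side is bounded, so $(Gv,w-v)_X\le0$. Following Minty's argument, we replace $v$ by $w+t(v-w)$, divide by $t$ and let $t\to0^+$. This gives $(Gw,v-w)_X\ge0$ for all $v\in\wK$. By (\ref{G})(a), equality holds for $v\in K$, and (\ref{G})(b) proves the claim.

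Now (\ref{s31}), (\ref{j})(c) and (\ref{pi}) give, along the subsequence,
\[
m\limsup\|u_k-u\|_X^2\le(A_nu,u-w)_X+j(\eta,u)-j(\eta,w)+(f,\pi w-\pi u)_Y\le0,
\]
where the last inequality is (\ref{S}) with $v=w$. Hence every subsequence of $\{u_k\}$ has a further subsequence which converges strongly to $u$.\QED

Existence and compactness follow in a standard way.

\begin{Proposition}\label{ex}
{\rm a)} For each $n\in\N\cup\{\infty\}$ and $f\in Y$, Problem $\cP_n$ has a solution. All solutions satisfy $\|u\|_X\le C_0(1+\|f\|_Y)$, where $C_0>0$ is independent of $n$ and $f$.

{\rm b)} Let $n_k$ and $n$ be as in Lemma $\ref{stab}$. If $(u_k,f_k)\in\cV^{n_k}_{ad}$ and $\{f_k\}$ is bounded, then along a subsequence $u_k\to u$ and $f_k\wto f$, with $(u,f)\in\cV^n_{ad}$.
\end{Proposition}

\Proof a) Inequality (\ref{basic}) with $v=u_0$ and (\ref{j})(d) give
\[
m\|S_n(\eta,f)-u_0\|_X\le m_0\|\eta-u_0\|_X+C(1+\|f\|_Y).
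\]
So the closed ball with center $u_0$ and radius $C(1+\|f\|_Y)/(m-m_0)$ is invariant under $S_n(\cdot,f)$ and contains all its fixed points. This map is continuous and compact by Lemma \ref{stab}, and Schauder's theorem provides a fixed point.

b) By a), we may assume that $u_k\wto u$ and $f_k\wto f$. Lemma \ref{stab} gives $u_k=S_{n_k}(u_k,f_k)\to S_n(u,f)$. Hence $u=S_n(u,f)$ and $u_k\to u$.\QED

The next lemma is the main tool of the paper. It turns a pair which is almost admissible into an admissible one, and measures the change in the control.

\begin{Lemma}\label{feed}
Let $n\in\N\cup\{\infty\}$, $(u,f)\in X\times Y$ and $\bar u=S_n(u,f)$. Let $r>0$ satisfy $\Lambda_{c_*}(r)<\infty$ and
\begin{equation}\label{close}
2\|\gamma\bar u-\gamma u\|_Z\le r,\qquad\alpha\|\bar u-u\|_X\le c_*\sqrt{r\omega(r)}.
\end{equation}
Then there is a pair $(u',f')\in\cV^n_{ad}$ such that
\begin{equation}\label{corr}
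\|u'-\bar u\|_X\le\sqrt{r\omega(r)/m},\qquad\|f'-f\|_Y\le2\Lambda_{c_*}(r).
\end{equation}
\end{Lemma}

\Proof Set
\[
\tau=c_*\sqrt{\frac r{\omega(r)}},\qquad\varepsilon=2\omega(r)E(\tau)=2\Lambda_{c_*}(r),\qquad\rho=\frac{2\tau\omega(r)}{m-\alpha}.
\]
The definition of $c_*$ gives
\begin{equation}\label{const}
\rho^2=\frac{2r\omega(r)}{3m},\qquad\tau\rho=\frac{(m-\alpha)r}{3m}\le\frac r3.
\end{equation}
We divide the argument into four steps.

\step{i}{An inequality with feedback.} For $\eta\in X$, Theorem \ref{VI} provides a unique $w=\Phi(\eta)\in K_n$ such that
\begin{equation}\label{Phi}
\begin{split}
&(A_nw,v-w)_X+j(\eta,v)-j(\eta,w)+\varepsilon\|\pi v-\pi\bar u\|_Y-\varepsilon\|\pi w-\pi\bar u\|_Y\\
&\qquad\ge(f,\pi v-\pi w)_Y\qquad\forall\,v\in K_n.
\end{split}
\end{equation}
The added term is convex and continuous. By the sum and chain rules for subdifferentials, $w=\Phi(\eta)$ if and only if there is $\xi\in Y$ such that
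\begin{equation}\label{xi}
w=S_n(\eta,f-\varepsilon\xi),\qquad\|\xi\|_Y\le1,\qquad(\xi,\pi w-\pi\bar u)_Y=\|\pi w-\pi\bar u\|_Y.
\end{equation}

\step{ii}{Compactness.} Let $\eta_k\wto\eta$, and let $\xi_k$ correspond to $w_k=\Phi(\eta_k)$ in (\ref{xi}). Every subsequence has a further subsequence along which $\xi_k\wto\xi$. Along it, Lemma \ref{stab} gives $w_k\to w=S_n(\eta,f-\varepsilon\xi)$. The other two relations in (\ref{xi}) pass to the limit, so $w=\Phi(\eta)$. Thus $\Phi(\eta_k)\to\Phi(\eta)$, and $\Phi$ is continuous and compact.

\step{iii}{An invariant set.} The set
\[
D=\{\,\eta\in X:\ \|\eta-\bar u\|_X\le\rho,\ \ \|\gamma\eta-\gamma\bar u\|_Z\le r/2\,\}
\]
is nonempty, bounded, closed and convex. Let $\eta\in D$ and $w=\Phi(\eta)$, and write
\[
a=\|w-\bar u\|_X,\qquad b=\|\pi w-\pi\bar u\|_Y,\qquad z=\|\gamma w-\gamma\bar u\|_Z.
\]
We test (\ref{Phi}) with $\bar u$, test the inequality which defines $\bar u$ with $w$, and add. Using (\ref{j})(b) we obtain
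\begin{align*}
ma^2+\varepsilon b&\le j(\eta,\bar u)-j(\eta,w)+j(u,w)-j(u,\bar u)\\
&\le\alpha\|\eta-u\|_X\,a+\omega(\|\gamma\eta-\gamma u\|_Z)\,z.
\end{align*}
By (\ref{close}), we have $\|\gamma\eta-\gamma u\|_Z\le r$ and $\alpha\|\eta-u\|_X\le\alpha\rho+\tau\omega(r)$. By (\ref{E}), we have $z\le\tau a+E(\tau)b$. Therefore
\[
ma^2+\varepsilon b\le\big(\alpha\rho+2\tau\omega(r)\big)a+\omega(r)E(\tau)b=m\rho a+\frac\varepsilon2\,b,
\]
that is,
\[
\omega(r)E(\tau)b\le ma(\rho-a).
\]
The left-hand side is nonnegative, so $a\le\rho$. The right-hand side is at most $m\rho^2/4$, so (\ref{const}) gives $E(\tau)b\le r/6$. Hence $z\le\tau\rho+r/6\le r/2$, and $w\in D$.

\step{iv}{The corrected pair.} By Schauder's theorem, $\Phi$ has a fixed point $u'\in D$. Take $\xi$ from (\ref{xi}) and put $f'=f-\varepsilon\xi$. Then $u'=S_n(u',f')$, and (\ref{corr}) follows from (\ref{const}) and $\|\xi\|_Y\le1$.\QED

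We can now approximate every admissible pair of the limit problem.

\begin{Theorem}\label{adm}
Assume $(\ref{K})$--$(\ref{j})$ and $(H_{c_*})$. For every $(u,f)\in\cV_{ad}$ there are pairs $(u_n,f_n)\in\cV^n_{ad}$ such that $u_n\to u$ in $X$ and $f_n\to f$ in $Y$. If $\gamma=0$, one can take $f_n=f$.
\end{Theorem}

\Proof By Lemma \ref{stab}, $\bar u_n=S_n(u,f)\to S_\infty(u,f)=u$. Choose $r_k\to0^+$ such that the numbers $\Lambda_{c_*}(r_k)$ are finite and tend to zero. There are integers $N_1<N_2<\cdots$ such that (\ref{close}) holds with $\bar u=\bar u_n$ and $r=r_k$ whenever $n\ge N_k$. For $N_k\le n<N_{k+1}$, let $(u_n,f_n)$ be the pair given by Lemma \ref{feed} with $r=r_k$. For $n<N_1$, take $f_n=f$ and any corresponding state. The convergence follows from (\ref{corr}). If $\gamma=0$, then $\Lambda_{c_*}=0$ and so $f_n=f$.\QED

\section{Convergence of optimal pairs and optimal values}\label{s4}

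We denote the optimal values by $J=\inf_{\cV_{ad}}\cL$ and $J_n=\inf_{\cV_{ad}^n}\cL_n$. The main result of the paper reads as follows.

\begin{Theorem}\label{main}
Assume $(\ref{K})$--$(\ref{Lc})$. Then Problems $\cQ$ and $\cQ_n$ have solutions. Assume also $(H_{c_*})$, and let $(u_n^*,f_n^*)$ be any solution of $\cQ_n$, for each $n\in\N$. Then:

{\rm a)} $J_n\to J$.

{\rm b)} Every subsequence of $\{(u_n^*,f_n^*)\}$ has a further subsequence along which
\begin{equation}\label{conv}
u_n^*\to u^*\ \text{ in }X,\qquad f_n^*\wto f^*\ \text{ in }Y,
\end{equation}
where $(u^*,f^*)$ is a solution of $\cQ$.

{\rm c)} Along this subsequence $h_n(f_n^*)\to h(f^*)$. In particular, $f_n^*\to f^*$ in $Y$ if $h_n=h$ is the square of an equivalent Hilbert norm on $Y$.
\end{Theorem}

\Proof We proceed in four steps.

\step{i}{Existence.} The set $\cV^n_{ad}$ is nonempty by Proposition \ref{ex}\,a). Since $g_n\ge0$ and $h_n$ is coercive, the controls of a minimizing sequence are bounded. Proposition \ref{ex}\,b), with a constant index, gives a limit pair in $\cV^n_{ad}$, and this pair is optimal by (\ref{L}). The same argument applies to $\cQ$.

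\step{ii}{An upper bound.} Let $(u,f)$ solve $\cQ$, and let $(u_n,f_n)$ be the pairs given by Theorem \ref{adm}. By (\ref{Lc})(a) and (d),
\begin{equation}\label{up}
\limsup J_n\le\lim\cL_n(u_n,f_n)=\cL(u,f)=J.
\end{equation}

\step{iii}{Identification of the limits.} We have $h_n(f_n^*)\le J_n$, so (\ref{up}) and (\ref{Lc})(c) show that $\{f_n^*\}$ is bounded. By Proposition \ref{ex}\,b), every subsequence has a further subsequence which satisfies (\ref{conv}) with $(u^*,f^*)\in\cV_{ad}$. Along it, (\ref{Lc})(a), (b) and (\ref{up}) give
\[
J\le\cL(u^*,f^*)\le\liminf J_n\le\limsup J_n\le J.
\]
This proves b). It also proves a), since the first subsequence was arbitrary.

\step{iv}{Convergence of the control costs.} Along the subsequence,
\[
h_n(f_n^*)=J_n-g_n(u_n^*)\to J-g(u^*)=h(f^*).
\]
In a Hilbert space, weak convergence and convergence of the norms imply strong convergence. This proves c).\QED

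Lemma \ref{feed} also applies with $n=\infty$, and therefore leads to a two-sided error estimate. Under the assumptions of Theorem \ref{main}, suppose that $\cL_n=\cL$. Every solution $(u,f)$ of $\cQ$ or of some $\cQ_n$ satisfies $h(f)\le\sup_nJ_n<\infty$. By Proposition \ref{ex}\,a), there is $R>0$ such that $\|u\|_X\le R$ and $\|f\|_Y\le R$ for all these solutions. We define
\[
\delta_n=\sup\{\,\|S_n(\eta,f)-S_\infty(\eta,f)\|_X:\ \|\eta\|_X\le R,\ \|f\|_Y\le R\,\}.
\]
This is the penalty error for the uniquely solvable inequalities (\ref{S}).

\begin{Theorem}\label{rate}
Assume $(\ref{K})$--$(\ref{Lc})$, with $\cL_n=\cL$ Lipschitz continuous on bounded sets. Suppose that $E(\tau)\le C\tau^{-\kappa}$ for all $\tau>0$ and that $\omega(r)=Lr^\theta$, where $\kappa,L>0$ and $\kappa/(\kappa+2)<\theta\le1$. Then $\delta_n\to0$ and, for all large $n$,
\begin{equation}\label{est}
|J_n-J|\le C\delta_n^{\,\sigma},\qquad\sigma=\frac{(\kappa+2)\theta-\kappa}2.
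\end{equation}
\end{Theorem}

\Proof Theorem \ref{main} applies, by Proposition \ref{cases}\,c). If $n_k\to\infty$, $\eta_k\wto\eta$ and $f_k\wto f$, then Lemma \ref{stab} shows that $S_{n_k}(\eta_k,f_k)$ and $S_\infty(\eta_k,f_k)$ have the same strong limit. Since closed balls are weakly sequentially compact, it follows that $\delta_n\to0$.

If $\delta_n=0$, the solutions of $\cQ$ are admissible for $\cQ_n$ and conversely, so $J_n=J$. Otherwise put
\[
r=M\delta_n,\qquad M=\max\Big\{1,\ 2\|\gamma\|,\ \frac{\alpha}{c_*\sqrt L}\Big\},
\]
and take $n$ so large that $r\le1$. Then $\alpha\delta_n\le c_*\sqrt L\,r\le c_*\sqrt{r\omega(r)}$. Hence (\ref{close}) holds whenever $\|\bar u-u\|_X\le\delta_n$. In that case (\ref{corr}), (\ref{pow}) and the inequalities $\sigma\le(1+\theta)/2\le1$ give
\begin{equation}\label{dist}
\|u'-u\|_X+\|f'-f\|_Y\le\delta_n+Cr^{(1+\theta)/2}+Cr^\sigma\le C\delta_n^{\,\sigma}.
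\end{equation}

If $(u,f)$ solves $\cQ$, then $u=S_\infty(u,f)$ and so $\|S_n(u,f)-u\|_X\le\delta_n$. Lemma \ref{feed} with the index $n$ and (\ref{dist}) yield $J_n\le\cL(u',f')\le J+C\delta_n^{\,\sigma}$. If $(u,f)$ solves $\cQ_n$, then $\|S_\infty(u,f)-u\|_X\le\delta_n$. The same lemma with the index $\infty$ yields $J\le J_n+C\delta_n^{\,\sigma}$.\QED

\section{A converse result}\label{s5}

We now show that (\ref{star}) is the exact condition for every triple $(\pi,\gamma,\omega)$. The construction uses one additional scalar variable, which carries the constraint. Let $\widehat X=X\times\R$, $\widehat Y=Y\times\R$ and $\widehat Z=Z\times\R$, with the product inner products, and put
\[
\widehat\pi(x,t)=(\pi x,t),\qquad\widehat\gamma(x,t)=(\gamma x,t).
\]

\begin{Theorem}\label{nec}
Assume $(\ref{pi})$ and $(\ref{om})$. The following statements are equivalent.

{\rm a)} Condition $(H_c)$ holds for every $c>0$.

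{\rm b)} For all data which satisfy $(\ref{K})$--$(\ref{Lc})$ with $\widehat X$, $\widehat Y$, $\widehat Z$, $\widehat\pi$, $\widehat\gamma$ and $\omega$, every sequence of solutions of the problems $\cQ_n$ has a subsequence which converges, in the sense of $(\ref{conv})$, to a solution of $\cQ$.

More precisely, suppose that $(H_c)$ fails for some $c>0$, and let $0<m<c^2/64$. Then there are such data, with this $m$, with $\alpha=0$ and with a quadratic cost $\cL_n=\cL$, for which $(0,0)$ is the only solution of $\cQ$, while the optimal states of the problems $\cQ_n$ are bounded away from zero.
\end{Theorem}

\Proof We have $\|\widehat\gamma(x,t)\|_{\widehat Z}\le\|\gamma x\|_Z+|t|$. Hence the function (\ref{E}) associated with $(\widehat\pi,\widehat\gamma)$ is at most $E+1$. Since $\omega(r)\to0$ as $r\to0$, condition $(H_c)$ passes to $(\widehat\pi,\widehat\gamma,\omega)$. Thus a) implies b), by Theorem \ref{main}. It remains to prove the last assertion, and we do so in four steps.

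\step{i}{A curve in $Z$.} Since $(H_c)$ fails, there are $\varepsilon\in(0,1)$ and $r_0>0$ such that $\Lambda_c(r)>16\varepsilon$ for $0<r\le r_0$. Put $r_k=2^{-k}r_0$ for $k\ge0$. By (\ref{E}), there are unit vectors $v_k\in X$ such that
\begin{equation}\label{vk}
\omega(r_k)\|\gamma v_k\|_Z>c\sqrt{r_k\omega(r_k)}+16\varepsilon\|\pi v_k\|_Y.
\end{equation}
Let $y_k=\gamma v_k/\|\gamma v_k\|_Z$. Changing the signs of the $v_k$ successively, we may assume that $(y_k,y_{k+1})_Z\ge0$ for all $k$. Define $\psi:\R_+\to Z$ by
\[
\psi(0)=0,\qquad\psi(r_k)=\tfrac14\,\omega(r_k)\,y_k,
\]
with $\psi$ affine on each interval $[r_{k+1},r_k]$ and constant on $[r_0,\infty)$. We claim that
\begin{equation}\label{psi}
\|\psi(r)\|_Z\le\tfrac14\,\omega(r),\qquad\|\psi(r+d)-\psi(r)\|_Z\le\omega(d)\qquad\forall\,r\ge0,\ d>0.
\end{equation}
The first inequality holds because $\omega$ is concave and nondecreasing. For the second, note that $\|\psi'\|_Z\le\omega(r_k)/r_k$ on $(r_{k+1},r_k)$. If $r\ge d$, it follows that $\|\psi'\|_Z\le\omega(d)/d$ a.e.\ on $(r,r+d)$, which gives the estimate. If $r<d$, the increment is at most $\frac14(\omega(2d)+\omega(d))\le\omega(d)$.

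Next, let $r\in[r_{k+1},r_k]$. Then $\psi(r)$ is a convex combination of $\psi(r_k)$ and $\psi(r_{k+1})$. Choose $i\in\{k,k+1\}$ for which the coefficient of $\psi(r_i)$ is at least $1/2$. Since $(y_k,y_{k+1})_Z\ge0$, we have $(\psi(r),\gamma v_i)_Z\ge\frac18\omega(r_i)\|\gamma v_i\|_Z$. Moreover, $r_i\ge r/2$ and $\omega(r_i)\ge\omega(r)/2$. Hence (\ref{vk}) shows that for each $r\in(0,r_0]$ there is an index $i$ with
\begin{equation}\label{good}
(\psi(r),\gamma v_i)_Z\ge\frac c{16}\sqrt{r\omega(r)}+2\varepsilon\|\pi v_i\|_Y.
\end{equation}

\step{ii}{The data.} Take any positive sequence $\lambda_n\to0$ and set
\begin{gather*}
K=X\times(-\infty,0],\qquad\wK=\widehat X,\\
A(x,t)=(mx,\,mt-1),\qquad G(x,t)=(0,t^+),\\
j\big(\eta,(x,t)\big)=\varepsilon\|\pi x\|_Y-\big(\psi(\|\widehat\gamma\eta\|_{\widehat Z}),\gamma x\big)_Z.
\end{gather*}
Conditions (\ref{K})--(\ref{G}) are immediate. Since $\psi$ is bounded, (\ref{j})(a) holds, and so does (\ref{j})(d) with $u_0=0$ and $m_0=0$. Condition (\ref{j})(b) with $\alpha=0$ follows from (\ref{psi}). Finally, $j$ is sequentially weakly continuous by (\ref{pi}), which gives (\ref{j})(c).

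For $(x,t)\in K$ we have $(A0,(x,t))_{\widehat X}=-t\ge0$ and $j(0,(x,t))\ge0=j(0,0)$. Therefore $(0,0)\in\cV_{ad}$.

\step{iii}{Small controls give no small penalized states.} Let $u=(x,t)$ solve $\cP_n$ for a control $(f,e)\in\widehat Y$ of norm at most $\varepsilon$, and put $r=\|\widehat\gamma u\|_{\widehat Z}$. We claim that $r>r_0$.

Variations of the scalar component give $mt+t^+/\lambda_n=1+e>0$. Hence $t>0$, and so $r>0$. Testing (\ref{Pn}) with $(0,t)$ and using (\ref{psi}), we get
\[
m\|x\|_X^2\le(\psi(r),\gamma x)_Z+(f,\pi x)_Y-\varepsilon\|\pi x\|_Y\le\tfrac14\,r\omega(r).
\]
Suppose that $r\le r_0$, and take $i$ as in (\ref{good}). Testing (\ref{Pn}) with $(x+v_i,t)$, we get
\[
m\|x\|_X\ge m(x,v_i)_X\ge(\psi(r),\gamma v_i)_Z-2\varepsilon\|\pi v_i\|_Y\ge\frac c{16}\sqrt{r\omega(r)}.
\]
These two estimates imply $m\ge c^2/64$, contrary to the choice of $m$. The claim follows.

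\step{iv}{The cost.} With $C_0$ as in Proposition \ref{ex}\,a), take
\[
g_n=g=\frac{\varepsilon^2}{C_0^2}\,\|\cdot\|_{\widehat X}^2,\qquad h_n=h=\|\cdot\|_{\widehat Y}^2.
\]
Conditions (\ref{L}) and (\ref{Lc}) hold, and $(0,0)$ is the only solution of $\cQ$. The zero control has a penalized state of norm at most $C_0$, so $J_n\le\varepsilon^2$. Thus every optimal control of $\cQ_n$ has norm at most $\varepsilon$. By step iii), every optimal state satisfies $\|\widehat\gamma u_n^*\|_{\widehat Z}>r_0$.\QED

For $\omega(r)=Lr$, statement a) is equivalent to $\ker\pi\subset\ker\gamma$. One implication is Proposition \ref{cases}\,b). For the other, a vector in $\ker\pi\setminus\ker\gamma$ makes $E(\tau)$ infinite for small $\tau$. Theorem \ref{nec} therefore also identifies the pairs $(\pi,\gamma)$ for which a Lipschitz dependence through $\gamma$ can be of any size.

\section{A contact problem with arbitrary friction}\label{s6}

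We return to the model of \cite[Section 5]{ST}. Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain. Its boundary is partitioned into measurable sets $\Gamma_1$, $\Gamma_2$, $\Gamma_3$, with $|\Gamma_1|>0$. We denote by $\beps(\bv)$ the symmetric gradient of $\bv$, and by $v_\nu$ and $\bv_\tau$ its normal and tangential traces. By Korn's inequality,
\[
V=\{\,\bv\in H^1(\Omega)^d:\ \bv=\boldsymbol0\text{ on }\Gamma_1\,\},\qquad(\bu,\bv)_V=\int_\Omega\beps(\bu)\cdot\beps(\bv)\,dx,
\]
is a Hilbert space whose norm is equivalent to that of $H^1(\Omega)^d$. The control $\fb=(\fb_0,\fb_2)$ consists of a body force and a traction. We take
\[
X=V,\qquad Y=L^2(\Omega)^d\times L^2(\Gamma_2)^d,\qquad\pi\bv=(\bv,\bv|_{\Gamma_2}).
\]

The elasticity operator $\mathcal F$, the compliance functions $p$ and $q$, the coefficient of friction $\mu$ and the remaining data satisfy the following conditions.
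\begin{align}
&\left\{\begin{array}{l}
\mathcal F\text{ is a Lipschitz continuous, strongly monotone map}\\
\text{of the space of symmetric }d\times d\text{ matrices into itself.}
\end{array}\right.\label{c1}\\
&\left\{\begin{array}{l}
p:\R\to\R_+\text{ is nondecreasing, }p(0)=0,\\
|p(a)-p(b)|\le\omega_p(|a-b|)\quad\forall\,a,b\in\R,\\
\text{where }\omega_p\text{ satisfies (\ref{om}) and }\liminf_{r\to0^+}\omega_p(r)/r^{1/3}=0.
\end{array}\right.\label{c2}\\
&\left\{\begin{array}{l}
q:\R\to\R_+\text{ is Lipschitz continuous and nondecreasing,}\\
q(r)=0\text{ if and only if }r\le0.
\end{array}\right.\label{c3}\\
&\mu>0,\quad0<k\le\widetilde k,\quad a_0,a_2,a_3>0,\quad\phi_n\to\phi\text{ in }L^2(\Gamma_3).\label{c4}
\end{align}
For example, (\ref{c2}) holds for $p(r)=c_p(r^+)^\theta$ with $c_p>0$ and $1/3<\theta\le1$. We denote by $\cQ^c$ and $\cQ^c_n$ the problems $\cQ$ and $\cQ_n$ with
\begin{gather*}
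K=\{\bv\in V: v_\nu\le k\text{ on }\Gamma_3\},\qquad\wK=\{\bv\in V: v_\nu\le\widetilde k\text{ on }\Gamma_3\},\\
(A\bu,\bv)_V=\int_\Omega\mathcal F\beps(\bu)\cdot\beps(\bv)\,dx+\int_{\Gamma_3}p(u_\nu)v_\nu\,da,\\
(G\bu,\bv)_V=\int_{\Gamma_3}q(u_\nu-k)v_\nu\,da,\qquad j(\bu,\bv)=\mu\int_{\Gamma_3}p(u_\nu)\,|\bv_\tau|\,da,\\
\cL(\bu,\fb)=a_0\int_\Omega|\fb_0|^2dx+a_2\int_{\Gamma_2}|\fb_2|^2da+a_3\int_{\Gamma_3}|u_\nu-\phi|^2da.
\end{gather*}
The functional $\cL_n$ is obtained from $\cL$ by replacing $\phi$ with $\phi_n$.

\begin{Theorem}\label{contact}
Assume $(\ref{c1})$--$(\ref{c4})$. Then $\cQ^c$ and $\cQ_n^c$ have solutions, and the optimal values converge. Every sequence of solutions of the problems $\cQ^c_n$ has a subsequence which converges strongly in $V\times Y$ to a solution of $\cQ^c$.
\end{Theorem}

\Proof Let $Z=L^2(\Gamma_3)^d$ and let $\gamma$ be the trace on $\Gamma_3$. Conditions (\ref{K}), (\ref{pi}), (\ref{L}) and (\ref{Lc}) hold. By concavity, $\omega_p(t)\le\omega_p(r)(1+t/r)$ for $t\ge0$ and $r>0$. Taking $r=\|\gamma\bu-\gamma\bv\|_Z$, when this number is positive, we find that
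\begin{equation}\label{nem}
\|p(u_\nu)-p(v_\nu)\|_{L^2(\Gamma_3)}\le(1+|\Gamma_3|^{1/2})\,\omega_p(\|\gamma\bu-\gamma\bv\|_Z)\qquad\forall\,\bu,\bv\in V.
\end{equation}
Thus $A$ is continuous. It is strongly monotone by (\ref{c1}) and the monotonicity of $p$.

Inequality (\ref{nem}) gives (\ref{j})(b) with $\alpha=0$ and $\omega=\mu(1+|\Gamma_3|^{1/2})\,\omega_p$. It also gives (\ref{j})(a), since $\omega_p$ grows at most linearly, and (\ref{j})(c), since $\gamma$ is compact. Condition (\ref{j})(d) holds with $u_0=\boldsymbol0$, because $j\ge0$ and $j(\cdot,\boldsymbol0)=0$.

The operator $G$ is monotone and continuous. For $\bv\in K$ we have
\[
q(u_\nu-k)(v_\nu-u_\nu)\le q(u_\nu-k)(k-u_\nu)\le0\quad\text{a.e.\ on }\Gamma_3,
\]
which gives (\ref{G})(a). If $(G\bu,\boldsymbol0-\bu)_V=0$, then $q(u_\nu-k)u_\nu=0$ a.e.\ on $\Gamma_3$, and so $u_\nu\le k$. This gives (\ref{G})(b).

Finally, we use the trace inequality $\|v\|^2_{L^2(\partial\Omega)}\le C\|v\|_{L^2(\Omega)}\|v\|_{H^1(\Omega)}$, valid on bounded Lipschitz domains \cite[Theorem 1.6.6]{BS}. With Young's inequality it yields
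\begin{equation}\label{tr}
\|\gamma\bv\|_Z\le\big(C\|\bv\|_V\|\pi\bv\|_Y\big)^{1/2}\le\tau\|\bv\|_V+\frac C{4\tau}\|\pi\bv\|_Y\qquad\forall\,\tau>0.
\end{equation}
Hence Proposition \ref{cases}\,c) applies with $\kappa=1$, and Theorem \ref{main} gives the result.\QED

In mechanical terms, $1/\lambda_n$ is the stiffness of a layer of the foundation which becomes rigid in the limit. Theorem \ref{contact} shows that the optimal loads for the stiff layer accumulate at optimal loads for the rigid one, however large the friction is. When a load has several equilibria, both control problems select the one of lowest cost. In \cite[Theorem 7]{ST}, the function $p$ is Lipschitz continuous and the product of its Lipschitz constant with $\mu$ must be small. We do not claim that the exponent $1/3$ is optimal for this particular model.

\section{A one-dimensional boundary value problem}\label{s7}

The threshold $1/3$ is attained in a scalar problem with a local boundary law. Let $X=H^1(0,1)$, with $(u,v)_X=u(0)v(0)+\int_0^1u'v'\,dx$. Let $Y=L^2(0,1)$, $Z=\R$, $\pi v=v$ and $\gamma v=v(1)$. For a bounded function $\omega$ which satisfies (\ref{om}) and a weight $s>0$, we set
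\begin{gather*}
\wK=\{v\in X:\ v(0)\ge0,\ v'\ge0\text{ a.e.}\},\qquad K=\{v\in\wK:\ v(0)=0\},\\
(Au,v)_X=(u,v)_X-v(0),\qquad(Gu,v)_X=u(0)v(0),\\
j(\eta,v)=-\omega(|\eta(1)|)\,v(1),\qquad\cL_n(u,f)=\cL(u,f)=s|u(1)|+\|f\|_Y,
\end{gather*}
and we take $0<\lambda_n\le1$ with $\lambda_n\to0$. Conditions (\ref{K})--(\ref{Lc}) hold with $\alpha=m_0=0$, since $|\omega(a)-\omega(b)|\le\omega(|a-b|)$ for $a,b\ge0$. The pair $(0,0)$ is admissible and is the only solution of $\cQ$, so $J=0$.

\begin{Theorem}\label{rod}
For these data the following statements hold.

{\rm a)} If $\liminf_{r\to0^+}\omega(r)/r^{1/3}=0$, then for every $s>0$ the solutions of $\cQ_n$ converge to $(0,0)$ in $X\times Y$.

{\rm b)} If $\liminf_{r\to0^+}\omega(r)/r^{1/3}>0$, then for all sufficiently small $s>0$ the optimal states of the problems $\cQ_n$ are bounded away from zero.

{\rm c)} If $\omega(r)=\min\{r^\theta,1\}$ with $1/3<\theta\le1$, then for each $s>0$ there is $C\ge1$ such that, for all large $n$,
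\[
C^{-1}\lambda_n^{(3\theta-1)/2}\le J_n-J\le C\lambda_n^{(3\theta-1)/2}.
\]
For $\kappa=1$, the exponent $\sigma$ in $(\ref{est})$ cannot be increased.
\end{Theorem}

\Proof We first solve (\ref{S}) explicitly. Let $F(x)=\int_x^1f(y)\,dy$, so that
\[
(f,v)_Y=F(0)v(0)+\int_0^1Fv'\,dx,\qquad|F(x)|\le\|f\|_Y\sqrt{1-x}.
\]
Since $v(1)=v(0)+\int_0^1v'\,dx$, inequality (\ref{S}) splits in the variables $v(0)$ and $v'$. For $u=S_n(\eta,f)$ we obtain
\begin{equation}\label{expl}
u'=\big(\omega(|\eta(1)|)+F\big)^+,\qquad u(0)=\frac{\lambda_n}{1+\lambda_n}\big(1+\omega(|\eta(1)|)+F(0)\big)^+.
\end{equation}
The function $S_\infty(\eta,f)$ has the same derivative and vanishes at $0$. Thus $\|S_n(\eta,f)-S_\infty(\eta,f)\|_X\le C\lambda_n$ on bounded sets.

Now let $(u,f)\in\cV^n_{ad}$ with $n\in\N$ and $\|f\|_Y\le1/2$, and put $r=u(1)$. By (\ref{expl}),
\begin{equation}\label{low}
r\ge u(0)\ge\frac{\lambda_n}4,\qquad r\ge\int_0^1\big(\omega(r)-\|f\|_Y\sqrt y\,\big)^+dy.
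\end{equation}
If $\|f\|_Y\le\omega(r)$, the integral is at least $\omega(r)/3$. Otherwise it equals $\omega(r)^3/(3\|f\|_Y^2)$. Consequently,
\begin{equation}\label{alt}
\omega(r)\le3r\qquad\text{or}\qquad\|f\|_Y^2\ge\frac{\omega(r)^3}{3r}.
\end{equation}

a) We have $v(1)^2=\int_0^1(v^2+2xvv')\,dx\le C\|v\|_X\|v\|_Y$. As in (\ref{tr}), this gives $E(\tau)\le C/\tau$. By Proposition \ref{cases}\,c), Theorem \ref{main} and the uniqueness of the solution of $\cQ$, we get $u_n^*\to0$ and $\|f_n^*\|_Y\le J_n\to0$.

b) There are $\varepsilon\in(0,1/2]$ and $r_0>0$ such that $\omega(r)>3r$ and $\omega(r)^3>3\varepsilon^2r$ for $0<r\le r_0$. By (\ref{low}) and (\ref{alt}), every pair in $\cV^n_{ad}$ with $\|f\|_Y\le\varepsilon$ satisfies $u(1)>r_0$. On the other hand, Proposition \ref{ex}\,a) with $f=0$ gives $\|f_n^*\|_Y\le J_n\le s\|\gamma\|C_0$. Hence $u_n^*(1)>r_0$ for all $n$, provided that $s\|\gamma\|C_0\le\varepsilon$.

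c) Condition (\ref{j})(b) also holds with the larger modulus $r^\theta$. The upper bound therefore follows from Theorem \ref{rate}, with $\kappa=1$ and $\delta_n\le C\lambda_n$. By a), we have $\|f_n^*\|_Y\to0$ and $u_n^*(1)\to0$. If $\theta<1$, the first alternative in (\ref{alt}) is then excluded for large $n$, and (\ref{low}) gives
\[
J_n\ge\|f_n^*\|_Y\ge3^{-1/2}(\lambda_n/4)^{(3\theta-1)/2}.
\]
If $\theta=1$, we use $J_n\ge su_n^*(1)\ge s\lambda_n/4$. The last assertion follows from these lower bounds and $\delta_n\le C\lambda_n$.\QED

We close with a mechanical interpretation.

\medskip
i) The data describe a rod which can stretch but cannot shorten. Its left end is pushed by a unit force and held by a spring, which becomes a clamp as $\lambda_n\to0$. Its right end is pulled by the force $\omega(u(1))$, which grows with the displacement.

\medskip
ii) Let $\omega(r)=\min\{r^\theta,1\}$ with $0<\theta<1$. By (\ref{low}) and (\ref{alt}), the unloaded rod has no equilibrium near $u=0$, however stiff the spring is. Thus the correction of the control in Theorem \ref{adm} cannot be avoided. For $\theta>1/3$, body forces which tend to zero in $L^2(0,1)$ restore such equilibria. For $\theta\le1/3$, any body forces which do so have norms bounded away from zero.

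\end{document}
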